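\documentclass[a4paper,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathtools,geometry,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\Id}{{\mathbf 1}}
\newcommand{\clA}{{\mathcal A}}
\newcommand{\clD}{{\mathcal D}}
\newcommand{\clE}{{\mathcal E}}
\newcommand{\clR}{{\mathcal R}}
\newcommand{\bbC}{{\mathbb C}}
\newcommand{\bbR}{{\mathbb R}}
\newcommand{\bbZ}{{\mathbb Z}}
\newcommand{\bfA}{{\mathbf A}}
\newcommand{\bfB}{{\mathbf B}}
\newcommand{\bfG}{{\mathbf G}}
\newcommand{\bfK}{{\mathbf K}}
\newcommand{\bfv}{{\mathbf v}}
\newcommand{\bfPi}{{\mathbf \Pi}}
\newcommand{\rmd}{{\mathrm d}}
\newcommand{\rme}{{\mathrm e}}
\newcommand{\rmi}{{\mathrm i}}
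\newcommand{\Sg}{{\varSigma}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title[The Sharp Sector Angle for Ensemble Feedback]{The Sharp Sector Angle for Single-Input Ensemble Feedback of Stable Commuting Normal Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\thanks{{\sc MSC2020}: 93B52, 93D09, 49N10, 93C80.\newline\indent
{\sc Keywords}: Ensemble feedback, Algebraic Riccati equation, Robust stability, Positive real function, Convection--diffusion equation}

\begin{abstract}
The Riccati based ensemble feedback of Guth, Kunisch, and Rodrigues is analyzed for single-input systems whose matrices are stable, normal, and commuting. If all eigenvalues lie within the angle $\pi/4$ of the negative real axis, then every closed loop is stable, whatever the training set, the control weight, and the size of the uncertainty. No larger angle has this property. For each one, a planar family is constructed in which, for small control weights, every sufficiently fine uniform training set destabilizes one of its own members. In dimension eight, two stable systems are constructed whose ensemble feedback destabilizes both. For spectral discretizations of a periodic convection--diffusion equation, the threshold is the P\'eclet number one.
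\end{abstract}

\maketitle

\section{Introduction}
A feedback for a system $\dot x=\clA_\sigma x+Bu$ with an unknown parameter~$\sigma$ has to work for many matrices at once. Guth, Kunisch, and Rodrigues~\cite{GKR} propose to stack $N$ training systems, solve one Riccati equation for the stack, and apply the resulting gain to $N$ copies of the measured state. They prove closed-loop stability when $\clA_\sigma$ is close to all training matrices. Their experiments show that this smallness condition is far from necessary. The experiments also suggest that the ensemble feedback is more robust than the Riccati feedback of the mean parameter, and that its failures are due to training sets which are too coarse.

We ask how far the stability guarantee can be extended. The smallness condition turns out to hold only if $\clA_\sigma$ is already stable (Lemma~\ref{lem:small}). Thus it guarantees that the feedback preserves stability, and the question is how much uncertainty this property tolerates. We give a sharp answer for single-input systems with known orthonormal eigenvectors and uncertain stable eigenvalues. Such systems arise from partial differential equations with uncertain constant coefficients. Let the eigenvalues lie within the angle $\theta<\pi/2$ of the negative real axis.

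If $\theta\le\pi/4$, no smallness is needed: the closed loop is stable for every training set, every control weight, and every system in the sector (Theorem~\ref{thm:safe}).

For every $\theta>\pi/4$ this is false. There is a continuous family of $2\times2$ matrices on a compact parameter interval for which, with a small control weight, all sufficiently fine uniform training sets destabilize one of their members (Theorem~\ref{thm:planar}). If $\theta\le\pi/3$, the classical Riccati feedback of any one member stabilizes this whole family (Theorem~\ref{thm:single}), so the failure is caused by the ensemble construction. In dimension eight, the feedback can destabilize every training system, for any $N\ge2$ (Theorem~\ref{thm:all}). These examples use widely separated time scales and both senses of rotation.

Section~\ref{sec:feedback} recalls the feedback and expresses it in the common eigenbasis. The stability result is proved in Section~\ref{sec:safe}, and the counterexamples are constructed in Section~\ref{sec:unsafe}. Section~\ref{sec:examples} treats two parabolic equations. It also shows that, without commutativity or with two inputs, the guarantee fails even for $\theta=0$.

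\subsection{Related Literature}
The closest earlier result is~\cite[Cor.~3.9]{GKR}; we refer throughout to the arXiv version of that paper. The same construction is used for finite-horizon tracking in~\cite{GKRtrack}, and the averaged finite-horizon problem behind it is studied in~\cite{PPF}. Other recent works optimize a shared feedback directly~\cite{BIGKV,CuiBraatz}, or let the feedback depend on the state of the entire ensemble~\cite{Chen,SchWirth}. We know of no earlier sharp condition under which the feedback of~\cite{GKR} preserves stability.

For a single nominal system, norm bounds on the perturbations tolerated by a Riccati feedback go back to~\cite{PTS}, and it is known that such a feedback can be very sensitive to parameter changes~\cite{SorokaShaked}. In our counterexamples, by contrast, the destabilized systems are among those used in the design.

Our tools are classical. They are Kalman's return difference equality~\cite{Kalman}, Bode's relation between gain and phase~\cite{Bode}, Brune's observation that positive real functions preserve sectors~\cite{Brune}, and the stability of a positive real loop under negative feedback. The equations~\eqref{eq:Heq} below are a discrete, complex form of Chandrasekhar's $H$-equation~\cite{Chandra}, whose relation to Riccati equations is well known, see~\cite{Kailath}. For real eigenvalues, Lemma~\ref{lem:phase} reduces to the familiar positivity of the $H$-function. The new points are the control of its phase up to the angle $\pi/4$, and the ensembles which attain the extreme phase.

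\section{The Ensemble Feedback and its Modal Form}\label{sec:feedback}
Let $\clA_\sigma\in\bbR^{n\times n}$, $B\in\bbR^{n\times m}$, and $\alpha>0$. A matrix is called stable if its eigenvalues have negative real parts. For a training set $\Sg=(\sigma_j)_{j=1}^N$, in which repetitions are allowed, put
\[
\bfA_\Sg\coloneqq\diag(\clA_{\sigma_1},\dots,\clA_{\sigma_N}),\qquad
\clE\coloneqq\begin{bmatrix}\Id_n&\dots&\Id_n\end{bmatrix}^\top,\qquad \bfB\coloneqq\clE B.
\]
We assume that $(\bfA_\Sg,\bfB)$ is stabilizable, which is automatic for stable training matrices. Let $\bfPi_\Sg\succ0$ be the unique positive definite solution of
\begin{equation}\label{eq:ric}
\bfA_\Sg^\top\bfPi_\Sg+\bfPi_\Sg\bfA_\Sg-\frac1\alpha\bfPi_\Sg\bfB\bfB^\top\bfPi_\Sg+\frac1N\Id_{nN}=0.
\end{equation}
The ensemble feedback of~\cite{GKR} is $u=-K_\Sg x$, where
\[
\bfK_\Sg\coloneqq\frac1\alpha\bfB^\top\bfPi_\Sg,\qquad K_\Sg\coloneqq\bfK_\Sg\clE .
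\]
For $N=1$ and $\Sg=(\sigma)$ this is the classical Riccati feedback, which we denote by~$K_\sigma$. The matrix $\bfA_\Sg-\bfB\bfK_\Sg$ is stable. Hence, by the implicit function theorem, $\bfPi_\Sg$ depends continuously on the data.

\subsection{The Range of the Smallness Condition}
Let $\beta_1^2$ and $\beta_2^2$ be the smallest and the largest eigenvalue of $\bfPi_\Sg$, and let $\bfA_\sigma\coloneqq\diag(\clA_\sigma,\dots,\clA_\sigma)$. By~\cite[Cor.~3.9]{GKR}, the matrix $\clA_\sigma-BK_\Sg$ is stable if $\|\bfA_\sigma-\bfA_\Sg\|<\beta_1/(2N\beta_2^3)$. That condition implies the hypothesis of the next lemma.

\begin{lemma}\label{lem:small}
Let $N\ge2$ and $\|\bfA_\sigma-\bfA_\Sg\|<1/(2N\beta_2^2)$. Then both $\clA_\sigma-BK_\Sg$ and $\clA_\sigma$ are stable.
\end{lemma}
\begin{proof}
By~\eqref{eq:ric}, the matrix $\bfG\coloneqq\bfA_\sigma-\bfB\bfK_\Sg$ satisfies
\[
\bfG^\top\bfPi_\Sg+\bfPi_\Sg\bfG\preceq\Bigl(2\beta_2^2\|\bfA_\sigma-\bfA_\Sg\|-\frac1N\Bigr)\Id_{nN}\prec0,
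\]
so it is stable. With $\clD\coloneqq\begin{bmatrix}\Id_n&-\Id_n&0&\dots&0\end{bmatrix}$ we have $\bfG\clE=\clE(\clA_\sigma-BK_\Sg)$ and $\clD\bfG=\clA_\sigma\clD$. Both claims follow, since $\clE$ is injective and $\clD$ is surjective.
\end{proof}

\subsection{Modal Families}
For $0\le\theta\le\pi/2$, let $S_\theta\coloneqq\{r\rme^{\rmi\vartheta}\mid r\ge0,\ |\vartheta|\le\theta\}$. This is a closed convex cone which contains the reciprocals of its nonzero elements.

\begin{definition}
A family of real matrices $\clA_\sigma$ is \emph{modal} if there is an orthonormal basis $(e_k)_{k=1}^n$ of $\bbC^n$, independent of $\sigma$, such that
\[
\clA_\sigma e_k=-z_k(\sigma)e_k,\qquad\re z_k(\sigma)>0,\qquad 1\le k\le n.
\]
Equivalently, the matrices are stable, normal, and commute. We say that $\clA_\sigma$ has \emph{angle at most} $\theta$ if $z_k(\sigma)\in S_\theta$ for all~$k$.
\end{definition}

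For a stable matrix $\clA$ and a gain $K$ we shall use the function
\begin{equation}\label{eq:ell}
\ell(s)\coloneqq\det\bigl(\Id_m+K(s-\clA)^{-1}B\bigr)=\frac{\det(s-\clA+BK)}{\det(s-\clA)}.
\end{equation}
The matrix $\clA-BK$ is stable if and only if $\ell$ has no zero with $\re s\ge0$. Since $\ell(+\infty)=1$, it has a positive real eigenvalue whenever $\ell(s)<0$ for some $s\ge0$. If it has a positive real eigenvalue, we say that $K$ \emph{destabilizes}~$\clA$.

For stable training matrices, the same identity shows that the return difference
\[
\phi(s)\coloneqq\Id_m+\bfK_\Sg(s-\bfA_\Sg)^{-1}\bfB
\]
is holomorphic and invertible for $\re s\ge0$. For a modal family we write $z_{jk}\coloneqq z_k(\sigma_j)$ and, if $m=1$, $B=\sum_kb_ke_k$.

\begin{lemma}\label{lem:modal}
Let the family be modal, and let $\bfA_\Sg\bfv=-z\bfv$ with $\bfv\ne0$. Then
\begin{equation}\label{eq:Kv}
\phi(z)^\top\bfK_\Sg\bfv=\frac{\bfB^\top\bfv}{2\alpha N\re z}.
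\end{equation}
If $m=1$, then
\begin{equation}\label{eq:Heq}
\phi(s)=1+\sum_{j=1}^N\sum_{k=1}^n\frac{|b_k|^2\xi_{jk}}{s+z_{jk}},\qquad\text{where}\quad
\xi_{jk}\coloneqq\frac1{2\alpha N\,(\re z_{jk})\,\phi(z_{jk})},
\end{equation}
and, for every $\sigma$,
\begin{equation}\label{eq:loop}
K_\Sg(s-\clA_\sigma)^{-1}B=\sum_{k=1}^n\frac{|b_k|^2\xi_k}{s+z_k(\sigma)},\qquad\text{where}\quad\xi_k\coloneqq\sum_{j=1}^N\xi_{jk}.
\end{equation}
\end{lemma}
\begin{proof}
Applying~\eqref{eq:ric} to $\bfv$ gives
\[
\bfPi_\Sg\bfv=(z-\bfA_\Sg^\top)^{-1}\Bigl(\frac1N\bfv-\alpha\bfK_\Sg^\top\bfK_\Sg\bfv\Bigr).
\]
Since $\bfA_\Sg$ is real and normal, $\bfA_\Sg^\top\bfv=-\bar z\bfv$. Multiplication by $\frac1\alpha\bfB^\top$ now yields~\eqref{eq:Kv}.

Let $m=1$, and let $\bfv_{jk}$ have $e_k$ as its $j$-th block and zeros elsewhere. Then $\bfB^\top\bfv_{jk}=\bar b_k$, so that $\bfK_\Sg\bfv_{jk}=\bar b_k\xi_{jk}$. It remains to use $\bfB=\sum_{j,k}b_k\bfv_{jk}$ and $\clE e_k=\sum_j\bfv_{jk}$.
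\end{proof}

We also need the Schwarz formula for the half-plane. If $h$ is holomorphic near $\{\re s\ge0\}$, real for $s\ge0$, and $O(1/|s|)$ at infinity, then
\begin{equation}\label{eq:schwarz}
h(s)=\frac2\pi\int_0^\infty\frac{s}{s^2+\omega^2}\,\re h(\rmi\omega)\,\rmd\omega,\qquad\re s>0.
\end{equation}

\section{Stability up to the Angle $\pi/4$}\label{sec:safe}
In this section and the next one, $m=1$. By~\eqref{eq:loop}, the training set acts on the closed loop only through the numbers~$\xi_k$. We show that a bound on their arguments suffices for stability, and then prove such a bound.

\begin{lemma}\label{lem:pr}
Let the finite sum $h(s)=\sum_l\kappa_l/(s+z_l)$ be real for $s\ge0$. Suppose that, for some $\psi\in[0,\pi/2]$, we have $\kappa_l\in S_\psi$, $z_l\in S_{\pi/2-\psi}$, and $\re z_l>0$ for all~$l$. Then $\re h(s)\ge0$ for $\re s\ge0$, and $h(s)\in S_{|\arg s|}$ for $\re s>0$.
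\end{lemma}
\begin{proof}
Since $h(s)=\frac12\bigl(h(s)+\overline{h(\bar s)}\bigr)$, we have
\[
h(s)=\sum_l\frac{s\re\kappa_l+\re(\kappa_l\bar z_l)}{(s+z_l)(s+\bar z_l)},\qquad
\re h(\rmi\omega)=\sum_l\frac{|z_l|^2\re(\kappa_l\bar z_l)+\omega^2\re(\kappa_lz_l)}{|\rmi\omega+z_l|^2\,|\rmi\omega+\bar z_l|^2}.
\]
Both $\kappa_lz_l$ and $\kappa_l\bar z_l$ lie in $S_{\pi/2}$, hence $\re h(\rmi\omega)\ge0$. The kernel in~\eqref{eq:schwarz} equals $(s+\omega^2/s)^{-1}$ and lies in $S_{|\arg s|}$. Therefore so does the integral.
\end{proof}

\begin{lemma}\label{lem:phase}
Let the family be modal, and let all training matrices have angle at most $\theta\le\pi/4$. Then $\xi_k\in S_\theta$ for all $k$ and all $\alpha>0$.
\end{lemma}
\begin{proof}
We write $\phi=\phi_\alpha$ and consider the set
\[
\Gamma\coloneqq\{\alpha>0\mid\phi_\alpha(z_{jk})\in S_{\pi/4}\text{ for all }j,k\}.
\]
By continuity, $\Gamma$ is closed in $(0,\infty)$. Comparison with the control $u=0$ shows that $\bfPi_\Sg$ is bounded uniformly in~$\alpha$. Thus $\phi_\alpha(z_{jk})\to1$ as $\alpha\to\infty$, and $\Gamma$ is not empty.

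Let $\alpha\in\Gamma$. Then all $\xi_{jk}$ lie in $S_{\pi/4}$. By~\eqref{eq:Heq}, Lemma~\ref{lem:pr} applies to $\phi_\alpha-1$ with $\psi=\pi/4$, and gives
\begin{equation}\label{eq:inside}
\phi_\alpha(z_{jk})\in1+S_\theta\qquad\text{for all }j,k.
\end{equation}
The set $1+S_\theta$ is contained in the interior of $S_{\pi/4}$. Hence $\Gamma$ is open, and so $\Gamma=(0,\infty)$. Consequently~\eqref{eq:inside} holds for every~$\alpha$. It follows that $\xi_{jk}\in S_\theta$, and we sum over~$j$.
\end{proof}

\begin{theorem}\label{thm:safe}
Let $m=1$, let the family be modal, and let all training matrices have angle at most $\theta\le\pi/4$. Then, for all $\alpha>0$ and $\gamma\ge0$, the matrix $\clA_\sigma-\gamma BK_\Sg$ is stable for every member $\clA_\sigma$ of angle at most $\pi/2-\theta$. In particular, if all members have angle at most $\pi/4$, then every training set yields a stable closed loop for every member.
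\end{theorem}
\begin{proof}
By Lemmas~\ref{lem:phase} and~\ref{lem:pr}, the function~\eqref{eq:loop} has nonnegative real part for $\re s\ge0$. Thus $\re\ell(s)\ge1$ there, where $\ell$ is given by~\eqref{eq:ell} with $\clA=\clA_\sigma$ and $K=\gamma K_\Sg$.
\end{proof}

\section{Instability beyond the Angle $\pi/4$}\label{sec:unsafe}
Fix $\theta\in[0,\pi/2)$. Suppose that $\phi(s)$ behaves like a positive multiple of $1/s$ near $z_{jk}$. Then, by~\eqref{eq:Heq}, $\xi_{jk}$ has nearly the same argument as $z_{jk}$, say~$\theta$. For a system with $\arg z_k(\sigma)=-\theta$, the corresponding term of~\eqref{eq:loop} at $s=0$ has argument close to~$2\theta$. Its real part is negative if $\theta>\pi/4$. We shall construct ensembles in which such terms dominate.

\subsection{The Phase of the Gain}
Kalman's equality~\cite{Kalman} for~\eqref{eq:ric} reads
\[
|\phi(\rmi\omega)|^2=1+\frac1{\alpha N}\|(\rmi\omega-\bfA_\Sg)^{-1}\bfB\|^2.
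\]
For a modal family it gives
\begin{equation}\label{eq:H}
H(\omega)\coloneqq\omega^2|\phi(\rmi\omega)|^2=\omega^2+\frac1{\alpha N}\sum_{j,k}\frac{|b_k|^2\omega^2}{|\rmi\omega+z_{jk}|^2},\qquad\omega>0.
\end{equation}

\begin{lemma}\label{lem:local}
Let the family be modal, let the training matrices have angle at most $\theta$, and let $z_{jk}=r\rme^{\rmi\vartheta}$ with $|\vartheta|\le\theta$. Then
\begin{equation}\label{eq:xi}
\xi_{jk}=\frac{1+\rmi\tan\vartheta}{2\alpha N\sqrt{H(r)}}\,\rme^{-\eta},
\end{equation}
where $|\eta|$ is bounded by a constant depending only on~$\theta$. Moreover, for fixed $\theta$, we have $\eta\to0$ along every sequence of such data for which $H(r\tau)/H(r)\to1$ for each $\tau>0$.
\end{lemma}
\begin{proof}
For $\re z>0$ we have
\[
\frac2\pi\int_0^\infty\frac{z\,\rmd\omega}{z^2+\omega^2}=1,\qquad
\frac2\pi\int_0^\infty\frac{z\log\omega}{z^2+\omega^2}\,\rmd\omega=\log z.
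\]
These identities follow by scaling for $z>0$, and then by analytic continuation. We apply~\eqref{eq:schwarz} to the branch of $\log\phi$ which vanishes at infinity. Its real part at $\rmi\omega$ is $\frac12\log H(\omega)-\log\omega$. At $z=z_{jk}$ we obtain
\[
\log\phi(z)=\frac12\log H(r)-\log z+\eta,\qquad
\eta\coloneqq\frac1\pi\int_0^\infty\frac{\log\bigl(H(r\tau)/H(r)\bigr)}{\rme^{\rmi\vartheta}+\tau^2\rme^{-\rmi\vartheta}}\,\rmd\tau .
\]
Since $z/\re z=1+\rmi\tan\vartheta$, this proves~\eqref{eq:xi}.

For $\zeta\in S_\theta$ we have $|\rmi\omega+\zeta|\ge\omega\cos\theta$. Hence every summand $p$ in~\eqref{eq:H} satisfies $|\omega p'(\omega)|\le c_\theta\,p(\omega)$, with $c_\theta\coloneqq2+2/\cos\theta$, and the same holds for~$H$. The integrand defining $\eta$ is therefore bounded in modulus by
\[
\frac{c_\theta\,|\log\tau|}{(1+\tau^2)\cos\theta}.
\]
This function is integrable, which gives the bound on $\eta$ and, by dominated convergence, the last assertion.
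\end{proof}

\subsection{A Planar Family}
For $\re z>0$, let
\begin{equation}\label{eq:planar}
\clR(z)\coloneqq-\begin{bmatrix}\re z&-\im z\\ \im z&\re z\end{bmatrix},\qquad B\coloneqq\begin{bmatrix}1\\0\end{bmatrix}.
\end{equation}
These matrices form a modal family. The eigenvectors are $e_1=\frac1{\sqrt2}\begin{bmatrix}1&-\rmi\end{bmatrix}^\top$ and $e_2=\bar e_1$, with eigenvalues $-z$ and $-\bar z$, and $|b_1|^2=|b_2|^2=\frac12$. We write $\xi\coloneqq\xi_1=\bar\xi_2$. For the matrix $\clR(z)$, equations~\eqref{eq:ell} and~\eqref{eq:loop} give
\begin{equation}\label{eq:ellplanar}
\ell(s)=1+\frac12\Bigl(\frac{\xi}{s+z}+\frac{\bar\xi}{s+\bar z}\Bigr),\qquad\ell(0)=1+\re\frac\xi z .
\end{equation}

For $L\ge2$, we consider the continuous family
\begin{equation}\label{eq:family}
\clA_\sigma\coloneqq\clR\bigl(\rme^{\sigma+\rmi\vartheta(\sigma)}\bigr),\qquad
\vartheta(\sigma)\coloneqq\theta\min\{1,\,2(L-\sigma)-1\},\qquad\sigma\in[0,L].
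\end{equation}
Thus $\vartheta=\theta$ on $[0,L-1]$ and $\vartheta(L)=-\theta$. Every member has angle at most $\theta$ and is strictly dissipative, namely $\clA_\sigma+\clA_\sigma^\top\preceq-2\cos\theta\,\Id_2$. The training set is the uniform grid
\begin{equation}\label{eq:grid}
\sigma_j\coloneqq(j-1)d,\qquad d\coloneqq\frac L{N-1},\qquad1\le j\le N.
\end{equation}

\begin{lemma}\label{lem:limit}
For~\eqref{eq:family} and~\eqref{eq:grid}, we have $\sqrt\alpha\,\xi\to1+\rmi\tan\theta$ as $L\to\infty$, uniformly in $N\ge L+1$ and $0<\alpha\le\rme^{-3L}$.
\end{lemma}
\begin{proof}
The positive constants $c$ and $C$ below depend only on~$\theta$. Note that $d\le1$ and $Nd=L+d$. With $\vartheta_j\coloneqq\vartheta(\sigma_j)$, equation~\eqref{eq:H} becomes
\[
G(\omega)\coloneqq\alpha Nd\,H(\omega)=\alpha Nd\,\omega^2+d\sum_{j=1}^Ng_j(\omega\rme^{-\sigma_j}),\qquad
g_j(\tau)\coloneqq\frac{\tau^2(1+\tau^2)}{(1+\tau^2)^2-4\tau^2\sin^2\vartheta_j}.
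\]
The denominator of $g_j$ lies between $(1+\tau^2)^2\cos^2\theta$ and $(1+\tau^2)^2$. Denoting by $\chi$ the indicator function of $[1,\infty)$, we find
\begin{equation}\label{eq:g}
g_j(\tau)\ge\frac{\tau^2}{1+\tau^2},\qquad|g_j(\tau)-\chi(\tau)|\le C\min\{\tau^2,\tau^{-2}\}.
\end{equation}

Let $\sigma\in[0,L]$ and $\omega=\rme^\sigma\tau$. The first term of $G(\omega)$ is at most $(L+1)\rme^{-L}\tau^2\le\tau^2$. Replacing every $g_j$ by $\chi$ changes the second term by at most $Cd\sum_j\rme^{-2|\log\omega-\sigma_j|}\le C$. After this replacement the second term equals $d\,\#\{j\mid\sigma_j\le\sigma+\log\tau\}$, which differs from $\sigma$ by at most $1+|\log\tau|$. Hence
\begin{equation}\label{eq:G}
|G(\rme^\sigma\tau)-\sigma|\le C\bigl(1+|\log\tau|+\tau^2\bigr).
\end{equation}
Next we use the first inequality in~\eqref{eq:g}. The grid points in $[0,\sigma]$ give $G(\rme^\sigma)\ge\sigma/2$, and those in $[0,1]$ give $G(\rme^\sigma)\ge(1+\rme^2)^{-1}$. Thus $G(\rme^\sigma)\ge c(1+\sigma)$.

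By Lemma~\ref{lem:local},
\[
\sqrt\alpha\,\xi=\frac1{2\sqrt{L+d}}\;d\sum_{j=1}^Nw_j,\qquad
w_j\coloneqq\frac{1+\rmi\tan\vartheta_j}{\sqrt{G(\rme^{\sigma_j})}}\,\rme^{-\eta_j},\qquad|w_j|\le\frac C{\sqrt{1+\sigma_j}}.
\]
The indices with $\sigma_j<\sqrt L$ or $\sigma_j>L-1$ contribute $O(L^{1/4})$ to $d\sum_jw_j$. Consider now any sequence of admissible $(L,N,\alpha,j)$ with $L\to\infty$ and $\sqrt L\le\sigma_j\le L-1$. By~\eqref{eq:G}, $G(\rme^{\sigma_j}\tau)/\sigma_j\to1$ for each $\tau>0$, and so $\eta_j\to0$ by Lemma~\ref{lem:local}. Therefore
\[
w_j=(1+\rmi\tan\theta)\,\sigma_j^{-1/2}\,(1+o(1)),
\]
uniformly over these indices and over $N$ and~$\alpha$. The sum of $d\,\sigma_j^{-1/2}$ over the same indices is $2\sqrt L+O(L^{1/4})$, and the claim follows.
\end{proof}

\begin{theorem}\label{thm:planar}
Let $\pi/4<\theta<\pi/2$. For every sufficiently large $L$, the family~\eqref{eq:family} has the following property. For all $N\ge L+1$ and all $0<\alpha\le\rme^{-3L}$, the ensemble feedback of the grid~\eqref{eq:grid} destabilizes the training matrix $\clA_{\sigma_N}$.
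\end{theorem}
\begin{proof}
Let $\pi/2-\theta<\theta'<\pi/2$ and $z=\rme^{L-\rmi\theta'}$. By~\eqref{eq:ellplanar} and Lemma~\ref{lem:limit},
\begin{equation}\label{eq:neg}
\ell(0)=1+\frac{\rme^{-L}}{\sqrt\alpha}\Bigl(\frac{\cos(\theta+\theta')}{\cos\theta}+o(1)\Bigr).
\end{equation}
Here $\cos(\theta+\theta')<0$ and $\rme^{-L}/\sqrt\alpha\ge\rme^{L/2}$. Thus $\ell(0)<0$ for large $L$, uniformly in $N$ and~$\alpha$. Since $\theta>\pi/4$, we may take $\theta'=\theta$, and then $\clR(z)=\clA_{\sigma_N}$.
\end{proof}

\begin{remark}
Formula~\eqref{eq:neg} is also valid for $0<\theta\le\pi/4$. Hence, for each such training angle, the angle $\pi/2-\theta$ in Theorem~\ref{thm:safe} cannot be enlarged.
\end{remark}

\subsection{The Riccati Feedback for a Single Parameter}
In~\cite[Sect.~5]{GKR}, the ensemble feedback is compared with $K_{\bar\sigma}$, where $\bar\sigma\coloneqq\frac1N\sum_j\sigma_j$, and with $\frac1N\sum_jK_{\sigma_j}$. For the planar systems~\eqref{eq:planar}, both tolerate a larger angle than $K_\Sg$ does.

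\begin{theorem}\label{thm:single}
Consider systems of the form~\eqref{eq:planar} with angle at most $\pi/3$, and let $\alpha>0$. Every convex combination of their classical Riccati feedbacks stabilizes all of them. In particular, if $\pi/4<\theta\le\pi/3$ in Theorem~\ref{thm:planar}, then $K_{\bar\sigma}$ and $\frac1N\sum_jK_{\sigma_j}$ stabilize the whole family, whereas $K_\Sg$ does not.
\end{theorem}
\begin{proof}
Take $N=1$ with training matrix $\clR(z)$, where $z=r\rme^{\rmi\vartheta}$, and write $\xi=|\xi|\rme^{\rmi\psi}$. We claim that $|\psi|\le|\vartheta|/2$. By conjugation we may assume $\vartheta\ge0$.

For $N=1$, the function $\phi$ is given by~\eqref{eq:ellplanar}. Its expansion at infinity shows that $\re\xi=K_\Sg B=\frac1\alpha B^\top\bfPi_\Sg B>0$, so $|\psi|<\pi/2$. Further, $\phi$ is positive on $[0,\infty)$, and Kalman's equality gives $\phi(0)\ge1$. Thus $\re(\xi/z)\ge0$, which implies $\psi\ge\vartheta-\pi/2$. Altogether, $-\pi<\vartheta-2\psi\le\pi$.

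The second equation in~\eqref{eq:Heq} reads
\[
\xi+\frac{\xi^2}{4z}+\frac{|\xi|^2}{4\re z}=\frac1{2\alpha\re z}.
\]
Taking imaginary parts gives $\sin\psi=\frac{|\xi|}{4r}\sin(\vartheta-2\psi)$. The signs of the two sides exclude both $\psi<0$ and $\psi>\vartheta/2$, which proves the claim.

Hence every classical Riccati feedback in the statement has $\xi\in S_{\pi/6}$. For a convex combination of them, \eqref{eq:ellplanar} holds with the same combination of the numbers $\xi$, which again lies in $S_{\pi/6}$. Lemma~\ref{lem:pr}, applied with the sectors $S_{\pi/6}$ and $S_{\pi/3}$, gives $\re\ell(s)\ge1$ for $\re s\ge0$.
\end{proof}

\subsection{An Ensemble in which Every Member is Destabilized}
The planar example uses many training systems to make $H$ nearly constant. In higher dimension, additional modes can play this role, and two systems suffice.

\begin{theorem}\label{thm:all}
Let $\pi/4<\theta<\pi/2$, $N\ge2$, and $\alpha>0$. There are $B\in\bbR^{8\times1}$ and a modal family of $N$ matrices of angle at most $\theta$ whose ensemble feedback destabilizes every one of them.
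\end{theorem}
\begin{proof}
We use two block diagonal matrices $\clA_1$ and $\clA_2$, each of which occurs at least once in the training set. They depend on a parameter $t\to\infty$. In this proof, $j\in\{1,2\}$ labels the matrices and $k\in\{1,\dots,6\}$ labels the blocks. Implicit constants may depend on $\theta$, $N$, and $\alpha$, but not on~$t$. The exponents $q_k$ and $a_{jk}$ are given in the upper part of the following table.
\[
\renewcommand{\arraystretch}{1.2}
\begin{array}{|c|rrrrrr|}
\hline
k&1&2&3&4&5&6\\ \hline
q_k&6&4&3&0&-2&-3\\
a_{1k}&2&-2&-1&-5&-5&-11\\
a_{2k}&7&7&1&-10&-14&-13\\ \hline
2q_k-f(a_{1k})&6&4&2&-1&-5&-5\\
2q_k-f(a_{2k})&5&1&1&0&-2&-4\\ \hline
\end{array}
\]
For $k\in\{1,2,4,5\}$, the $k$-th block of $\clA_j$ is the scalar $-t^{a_{jk}}$, and that of $B$ is $t^{q_k}$. For $k\in\{3,6\}$, the blocks are $\clR(t^{a_{jk}}\rme^{\rmi\vartheta_{jk}})$ and $\begin{bmatrix}t^{q_k}&0\end{bmatrix}^\top$, where
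\[
\vartheta_{13}=\vartheta_{26}=\theta,\qquad\vartheta_{23}=\vartheta_{16}=-\theta.
\]
Put $\vartheta_{jk}\coloneqq0$ for the scalar blocks. Let $\kappa_k$ be $t^{2q_k}$ times the number $\xi$ of the $k$-th block. By~\eqref{eq:loop}, the function~\eqref{eq:ell} for $\clA_j$ is
\begin{equation}\label{eq:ellj}
\ell_j(s)=1+\sum_{k=1}^6\re\frac{\kappa_k}{s+t^{a_{jk}}\rme^{\rmi\vartheta_{jk}}},\qquad s\ge0.
\end{equation}

We first estimate the moduli of the $\kappa_k$. For $z\in S_\theta$, the quantities $|\rmi\omega+z|^2$ and $\omega^2+|z|^2$ are comparable. Hence~\eqref{eq:H} gives $\sqrt{H(t^a)}\asymp t^{f(a)}$, where $f(a)$ is the largest of $a$ and the numbers $q_k-\max\{a_{jk}-a,0\}$. Explicitly,
\[
f(a)=\max\bigl\{a,\ \min\{6,a+4\},\ \min\{4,a+6\},\ \min\{0,a+10\},\ \min\{-2,a+12\}\bigr\}.
\]
By Lemma~\ref{lem:local}, the contribution of the copies of $\clA_j$ to $\kappa_k$ has modulus of exact order $t^{2q_k-f(a_{jk})}$. These exponents are listed in the lower part of the table. Thus $\kappa_1,\dots,\kappa_6$ are at most of the orders $t^6,t^4,t^2,1,t^{-2},t^{-4}$. Moreover, $\kappa_3$ is dominated by the contribution of $\clA_1$, and $\kappa_6$ by that of~$\clA_2$.

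Next we determine the arguments of these two contributions. Fix $\tau>0$. At $\omega=t^{-1}\tau$, the terms of~\eqref{eq:H} coming from block~$2$ of $\clA_1$ sum to $c\,t^8(1+o(1))$, with $c>0$ independent of~$\tau$. All other terms are $O(t^6)$. Likewise, at $\omega=t^{-13}\tau$, the terms from block~$5$ of $\clA_2$ sum to $c'\,t^{-4}(1+o(1))$, and all others are $O(t^{-6})$. So $H(r\tau)/H(r)\to1$ for both $r=t^{a_{13}}$ and $r=t^{a_{26}}$. Lemma~\ref{lem:local} yields
\[
|\kappa_3|\asymp t^2,\qquad|\kappa_6|\asymp t^{-4},\qquad\arg\kappa_3\to\theta,\qquad\arg\kappa_6\to\theta.
\]

Finally we evaluate~\eqref{eq:ellj}. In $\ell_1(0)$, the six fractions are at most of the orders
\[
t^4,\quad t^6,\quad t^3,\quad t^5,\quad t^3,\quad t^7.
\]
The sixth has exact order $t^7$, and its argument tends to $2\theta$. In $\ell_2(1)$, they are at most of the orders
\[
t^{-1},\quad t^{-3},\quad t,\quad 1,\quad t^{-2},\quad t^{-4}.
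\]
The third has exact order $t$, and its argument tends to~$2\theta$. Since $\cos2\theta<0$, both $\ell_1(0)$ and $\ell_2(1)$ tend to $-\infty$.
\end{proof}

\begin{remark}
The failure is not due to a lack of controllability. The inequalities $\ell_1(0)<0$ and $\ell_2(1)<0$ persist if each block of each training matrix is multiplied by a factor close to one. In this way all eigenvalues of $\bfA_\Sg$ can be made distinct. Since no $b_k$ vanishes, $(\bfA_\Sg,\bfB)$ is then controllable by the Hautus test.
\end{remark}

\section{Examples}\label{sec:examples}

\subsection{Spectral Convection--Diffusion Equation}
Consider, for functions of zero mean on $\bbR/2\pi\bbZ$, the equation
\begin{equation}\label{eq:pde}
\partial_ty=\nu\,\partial_x^2y+v\,\partial_xy+b(x)u(t),
\end{equation}
with a real actuator $b\in L^2$ of zero mean. The parameter $\sigma=(\nu,v)$, with $\nu>0$, is uncertain. We take the Galerkin system in the orthonormal basis $\pi^{-1/2}\cos kx$, $\pi^{-1/2}\sin kx$, $1\le k\le M$. The ratio $|v|/\nu$ is the P\'eclet number of the first mode.

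\begin{corollary}
Let $\mu\ge0$, and call $(\nu,v)$ admissible if $\nu>0$ and $|v|\le\mu\nu$. If $\mu\le1$, then for all $M$, $b$, $\alpha$, and all admissible training sets, the closed loop is stable for every admissible parameter. If $\mu>1$ and $b(x)=\pi^{-1/2}\cos x$, there are $\alpha>0$ and an admissible training set whose feedback destabilizes one of its members, for every $M\ge1$.
\end{corollary}
\begin{proof}
The family is modal, with eigenvectors $(2\pi)^{-1/2}\rme^{\rmi kx}$ and $z_k=\nu k^2-\rmi vk$, $1\le|k|\le M$. Its admissible members have angle at most $\arctan\mu$, so the first claim follows from Theorem~\ref{thm:safe}. For $b=\pi^{-1/2}\cos x$ we have $|b_{\pm1}|^2=\frac12$, and $b_k=0$ otherwise. The modes with $|k|\ge2$ decouple, and what remains is~\eqref{eq:planar} with $z=\nu-\rmi v$, up to a change of sign of the second coordinate. We apply Theorem~\ref{thm:planar} with $\theta=\arctan\mu$.
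\end{proof}

For this cosine actuator, Theorem~\ref{thm:single} shows that the Riccati feedback of the mean parameter stabilizes all admissible systems as long as $\mu\le\sqrt3$.

\subsection{Spectral Heat Equation}
The heat equation with uncertain reaction coefficient in~\cite[Sect.~4.3]{GKR} has one input and $\clA_\sigma=\diag(\sigma-k^2/4)_{k=1}^M$. Suppose that all training parameters are smaller than $1/4$. Then Lemma~\ref{lem:phase} applies with $\theta=0$ and gives $\xi_k\ge0$. For every $\sigma<1/4$, the function~\eqref{eq:loop} therefore has nonnegative real part for $\re s>\sigma-1/4$. By~\eqref{eq:ell}, all closed-loop eigenvalues satisfy $\re\lambda\le\sigma-1/4$. Thus the feedback never reduces the exponential decay rate, whatever the actuator and the spread of the training set.

\subsection{Symmetric Systems without Commutativity or with Two Inputs}
Neither commutativity nor the restriction $m=1$ can be removed from Theorem~\ref{thm:safe}, even when all eigenvalues are real.

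\begin{theorem}
In each of the following classes there is an ensemble of negative definite matrices whose feedback, with $\alpha=1$, destabilizes a training matrix:
\begin{enumerate}
\item[(a)] symmetric matrices, with $n=2$ and $m=1$;
\item[(b)] diagonal matrices, with $n=3$ and $m=2$.
\end{enumerate}
\end{theorem}
\begin{proof}
It suffices to find $\clA$ and $\clA'$ in the class such that $\ell(0)<0$, where $\ell$ is formed with $\clA'$ and with the classical Riccati feedback $K=B^\top\Pi$ of~$\clA$. Indeed, take $N-1$ copies of $\clA$ and one copy of $\clA'$. Let $J(u)$ and $J'(u)$ be the costs $\int_0^\infty(\|x\|^2+\|u\|^2)\,\rmd t$ of the two systems with initial state~$x_\circ$. Both are finite for $u\in L^2$, and
\[
\langle x_\circ,\clE^\top\bfPi_\Sg\clE x_\circ\rangle=\min_u\Bigl(\frac{N-1}NJ(u)+\frac1NJ'(u)\Bigr).
\]
If $u_*$ minimizes $J$, this value lies between $\frac{N-1}NJ(u_*)$ and $J(u_*)+\frac1NJ'(u_*)$. Hence $\clE^\top\bfPi_\Sg\clE\to\Pi$ and $K_\Sg\to K$ as $N\to\infty$. So $K_\Sg$ destabilizes $\clA'$ for large~$N$.

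(a) Let $\clA=-\diag(1,2)$ and $B=\begin{bmatrix}1&1\end{bmatrix}^\top$. By Lemmas~\ref{lem:modal} and~\ref{lem:phase}, $K=\begin{bmatrix}\xi_1&\xi_2\end{bmatrix}$ with $\xi_k=(2k\phi(k))^{-1}>0$. By~\eqref{eq:Heq}, the function $s\phi(s)$ is strictly increasing for $s>0$, so $\xi_1>\xi_2$. Take $w=\begin{bmatrix}1&-c\end{bmatrix}^\top$ with $1<c<\xi_1/\xi_2$. Then $Kw>0>w^\top B$. For $\clA'=-(\Id_2+\rho ww^\top)^{-1}$ we obtain
\[
\ell(0)=1+KB+\rho\,(Kw)(w^\top B),
\]
which is negative for large~$\rho$.

(b) Let
\[
D=\diag(1,9),\qquad W=\begin{bmatrix}5&4\\4&5\end{bmatrix},\qquad w=\begin{bmatrix}1\\-4\end{bmatrix},\qquad\text{so that}\quad w^\top D^{-1}Ww=-\frac{35}9.
\]
For small $\varepsilon>0$, put $P\coloneqq\varepsilon W^{-1}\succ0$, $R\coloneqq\Id_2-DP-PD\succ0$, and $B_0\coloneqq P^{-1}R^{1/2}$. Then $P$ solves the Riccati equation of $(-D,B_0)$, and the return difference is
\[
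\phi_0(s)=\Id_2+\varepsilon^{-1}R^{1/2}(s+D)^{-1}WR^{1/2}.
\]
Since $R\to\Id_2$ as $\varepsilon\to0$, we can fix $\varepsilon$, and then a small $a>0$, such that $w^\top\phi_0(a)w<0$.

Let $\clA=-\diag(1,9,a)$, and let $B$ consist of $B_0$ and the third row $\delta\,w^\top\phi_0(a)$. Denote by $e_3$ the third standard basis vector. Equation~\eqref{eq:Kv} gives
\[
\phi(a)^\top Ke_3=\frac\delta{2a}\,\phi_0(a)^\top w .
\]
As $\delta\to0$, the matrix $\phi(a)$ tends to the invertible matrix $\phi_0(a)$. Thus $\delta^{-1}Ke_3\to w/(2a)$, and
\[
\delta^{-2}e_3^\top BKe_3\to\frac{w^\top\phi_0(a)w}{2a}<0.
\]
Fix $\delta$ with $e_3^\top BKe_3<0$, and let $\clA'=-\diag(\rho,\rho,1/\rho)$. As $\rho\to\infty$,
\[
\ell(0)=\det\bigl(\Id_2+\rho Ke_3e_3^\top B+O(1/\rho)\bigr)=\rho\,e_3^\top BKe_3+O(1)\to-\infty.\qedhere
\]
\end{proof}

\section{Conclusions}
For stable, normal, commuting matrices and one input, the smallness condition of~\cite{GKR} can be dropped in the sector of half-angle $\pi/4$, and in no larger sector. Beyond this angle the ensemble feedback can destabilize strictly dissipative training systems. Refining the training set need not help, and the cheaper Riccati feedback of the mean parameter can be the more robust one. Our counterexamples rely on an uncertain sense of rotation, such as an unknown direction of convection. We have not determined the sharp angle when the sense of rotation of each mode is known, and we make no claim about training sets with unstable members.

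\end{document}
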